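# Three Identities on Intensional Groups Yield a Non-Axiomatizable Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Bílková and Sedlár, groups of agents with world-dependent membership form an algebra, and each group carries the modalities "everyone believes" and "someone believes". We ask whether algebraic laws for the composition of groups always lead to a complete logic. For either modality alone they do: the expected axioms are strongly complete for every variety of semigroups, possibly with further operations constrained only by identities. For the two modalities together they do not. With an inverse operation and a constant in the signature, the identities $xy\approx yx$, $xx^{-1}x\approx x$ and $\infty x\approx\infty$ yield a logic to which true second-order arithmetic reduces. We also show that the algebraic frames for composition are not all representable. Finally, for groups that are nowhere empty, duplicating worlds turns composition into a monoid operation.

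## 1 Introduction

An expression such as "the referees" picks out different agents in different possible worlds. Groups given in this way are called *intensional*. Grove and Halpern [8] studied them using two modalities, one saying that every member has a belief and one saying that some member has it. Bílková, Christoff and Roy [2] gave this language a neighborhood semantics, and Humml and Schröder [11] studied common knowledge for groups described by formulas.

Bílková and Sedlár [3] proposed a general theory in which groups form an algebra. Their method is to choose operations on groups and laws for them, translate these into modal axioms, and obtain completeness by passing from two-sorted algebras to relational frames. They carry this out for several signatures. One of these contains *intensional composition*, which represents the beliefs of one group about the beliefs of another. They observe that their canonical construction already needs adjusting for unions, and they ask whether some form of composition yields a monoid.

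This leaves open how far the method reaches. For single agents, a law about composition translates into a Sahlqvist axiom, so completeness is automatic [4]. In this paper we show that the same holds for each of the two group modalities separately, and that it fails when they are combined.

- For every variety in which composition is associative, each one-modality fragment is strongly complete (Theorem 2). Operations other than composition are constrained here only by the identities of the variety.
- Our main result is that true second-order arithmetic reduces to the two-modality logic of commutative inverse semigroups with zero (Theorem 3). Three identities suffice, and no effective set of further axioms or rules restores completeness.
- In the original signature $\{\cdot,1\}$, the representable algebraic frames do not form an elementary class (Theorem 4). So no modification of the ultrafilter construction represents all algebraic frames for composition.

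The construction that supplies our relational frames also answers the monoid question for groups that are nowhere empty (Theorem 1). As in the treatment of composition in [3], agents are arbitrary relations, with no truth or introspection assumptions.

Composition with these two kinds of modality goes back to concurrent dynamic logic [13, 7]. The closest negative result is Thomason's reduction of second-order logic to consequence over Kripke frames [14]; see [6, 10] for incompleteness under more general semantics. Those results use specially designed modal axioms, whereas our axioms are dictated by standard semigroup identities. One step of our proof borrows an idea from van Benthem's analysis of the McKinsey axiom [1] (see also [16]): exchanging two quantifiers forces choice functions to exist. The additional difficulty here is that "someone believes" is merely monotone. Nothing in the semantics makes it a universal quantifier, so the required behaviour has to be extracted from the identities.

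Section 2 gives the semantics and Section 3 the results on varieties. Full proofs are in the Appendix. We work in ZFC.

## 2 Frame semantics for composition

The first two definitions follow [3]. Every signature $\Sigma$ below contains a binary symbol $\cdot$.

**Definition 1 (Frames and language).** A *relational $\Sigma$-frame* is $(W,R,\mathbf G)$, where $W\ne\emptyset$, $R$ is a set of binary relations on $W$, and $\mathbf G$ is a $\Sigma$-algebra whose elements, the *groups*, are functions $W\to2^R$. For a group $f$ and $X\subseteq W$, put
$$[f]X=\{w\mid \forall r\in f(w):r(w)\subseteq X\},\qquad \langle f]X=\{w\mid \exists r\in f(w):r(w)\subseteq X\}.$$
The *complex algebra* of the frame is the two-sorted algebra $(2^W,\mathbf G,[\,],\langle\,])$.

Formulas are built from propositional variables using Boolean connectives and the modalities $[\alpha]$ and $\langle\alpha]$, where $\alpha$ is a $\Sigma$-term over group variables. A *model* evaluates both kinds of variable in the complex algebra. $Log(\mathsf K)$ is the set of formulas valid in a class $\mathsf K$ of frames.

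We write $\langle\alpha\rangle\varphi$ for $\neg[\alpha]\neg\varphi$ and $[\alpha\rangle\varphi$ for $\neg\langle\alpha]\neg\varphi$. The latter says that every member of $\alpha$ considers $\varphi$ possible.

**Definition 2 (Composition frame).** A *variant* of a group $g$ is a relation $q$ such that $q(w)\in\{r(w)\mid r\in g(w)\}$ whenever $g(w)\neq\emptyset$, and $q(w)=\emptyset$ otherwise. Let $g^\dagger$ be the set of variants of $g$, and put
$$(f\otimes g)(w)=\{r\circ q\mid r\in f(w),\ q\in g^\dagger\},$$
where $r\circ q$ means first $r$, then $q$.

A *composition frame* is a relational $\Sigma$-frame in which $\cdot$ is $\otimes$. For a variety $\mathsf V$ of $\Sigma$-algebras, $\mathsf{rF}(\mathsf V)$ is the class of composition frames with $\mathbf G\in\mathsf V$. A *relational rum-frame* is a composition frame for $\{\cdot,1\}$ with $1(w)=\{\mathrm{id}_W\}$ for all $w$.

Composition frames validate the following *reduction axioms* [3, Theorem 4]:
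$$[\alpha\cdot\beta]\varphi\leftrightarrow[\alpha][\beta]\varphi,\tag{1}$$
$$\langle\alpha\cdot\beta]\varphi\leftrightarrow\langle\alpha]\big([\beta\rangle\bot\vee\langle\beta]\varphi\big).\tag{2}$$
If $\mathbf G$ satisfies an identity, then for each substitution instance $\alpha\approx\beta$ of it the frame also validates
$$[\alpha]\varphi\leftrightarrow[\beta]\varphi,\tag{3}$$
$$\langle\alpha]\varphi\leftrightarrow\langle\beta]\varphi.\tag{4}$$

### 2.1 Neighborhood functions and monoids

An identity in $\mathbf G$ is a literal equality between sets of relations, which is hard to arrange directly. We will first arrange it for neighborhoods and then duplicate worlds.

**Definition 3 (Closed neighborhood function).** A *neighborhood function* on $W$ is a map $\nu:W\to2^{2^W}$. Its operators are
$$[\nu]X=\{w\mid\forall Y\in\nu(w):Y\subseteq X\},\qquad\langle\nu]X=\{w\mid\exists Y\in\nu(w):Y\subseteq X\}.$$
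It is *closed* if each $\nu(w)$ is closed under unions of non-empty subfamilies. Let $\nu^\circ(w)=\nu(w)$ if $\nu(w)\neq\emptyset$, and $\nu^\circ(w)=\{\emptyset\}$ otherwise. Define
$$(\nu;\mu)(w)=\Big\{\bigcup_{v\in Y}Z_v\ \Big|\ Y\in\nu(w),\ Z_v\in\mu^\circ(v)\text{ for all }v\in Y\Big\}.$$

A group $f$ has the same operators as the neighborhood function $w\mapsto\{r(w)\mid r\in f(w)\}$. Closing that function under non-empty unions does not change them.

**Lemma 1 (Duplication).** *The closed neighborhood functions on a non-empty set $W$ form a semigroup under "$;$". Moreover, there are a surjection $\pi:\widetilde W\to W$ and an injective map $\nu\mapsto\widetilde\nu$ from this semigroup to groups over $\widetilde W$ such that:*

1. *$\widetilde{\nu;\mu}=\widetilde\nu\otimes\widetilde\mu$;*
2. *$[\widetilde\nu]\pi^{-1}X=\pi^{-1}[\nu]X$ and $\langle\widetilde\nu]\pi^{-1}X=\pi^{-1}\langle\nu]X$;*
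3. *if $\nu$ is nowhere empty, then $1\otimes\widetilde\nu=\widetilde\nu=\widetilde\nu\otimes1$.*

**Theorem 1 (Monoids).** *Consider a model on a relational rum-frame in which every group variable denotes a nowhere empty group. There is a model on a relational rum-frame whose group algebra is a monoid, together with a surjection from its worlds onto the original worlds that preserves the truth value of every formula.*

Both statements are proved in Appendix A.1.

**Remark 1.** Closure under unions is known to repair the associativity of Peleg's composition [5], while the unrestricted double powerset functor carries no monad structure [12]. Lemma 1 adds that the repair can be made without altering $\otimes$. Non-emptiness is necessary in Theorem 1, because $(1\otimes f)(w)$ is never empty.

## 3 Logics of varieties

### 3.1 One modality at a time

**Definition 4 (One-modality logics).** Let $\mathsf V$ be a variety of $\Sigma$-algebras.

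- $L^{E}(\mathsf V)$ is the least normal logic in the modalities $[\alpha]$ that contains (1), and contains (3) whenever $\mathsf V\models\alpha\approx\beta$.
- $L^{S}(\mathsf V)$ is the logic in the modalities $\langle\alpha]$ given by classical tautologies, Modus Ponens, the rule "from $\varphi\to\psi$ infer $\langle\alpha]\varphi\to\langle\alpha]\psi$", axiom (2), and (4) whenever $\mathsf V\models\alpha\approx\beta$.

**Theorem 2 (Completeness for one modality).** *Let $\mathsf V$ be any variety of $\Sigma$-algebras in which $\cdot$ is associative. Then $L^E(\mathsf V)$ and $L^S(\mathsf V)$ are sound and strongly complete with respect to $\mathsf{rF}(\mathsf V)$, each for its own language.*

The proof is in Appendix A.2. For $L^S(\mathsf V)$ it evaluates monotone operators on the closures of sets in a Stone space. This device is related to canonical extensions of monotone maps [9] and to Venema's representation of game algebras [15]. Note that $\mathsf{rF}(\mathsf V)$ fixes the meaning of $\cdot$ only. For example, a unit constant of $\mathsf V$ need not denote $\{\mathrm{id}_W\}$.

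### 3.2 Commutative inverse semigroups and second-order arithmetic

**Definition 5 (Three identities).** Let $\Sigma_0=\{\cdot,{}^{-1},\infty\}$, where $\infty$ is a constant. Consider
$$x\cdot y\approx y\cdot x,\qquad (x\cdot x^{-1})\cdot x\approx x,\qquad\infty\cdot x\approx\infty.\tag{5}$$
The variety $\mathsf{CI}$ of *commutative inverse semigroups with zero* is defined by (5), associativity and $(x^{-1})^{-1}\approx x$. Let $\mathsf K_0$ be the class of all relational $\Sigma_0$-frames that validate (1) and (2), and validate (3) and (4) for all instances of (5).

We write the zero as $\infty$ because $0$ denotes the empty group in [3]. Clearly $\mathsf{rF}(\mathsf{CI})\subseteq\mathsf K_0$. In a frame from $\mathsf K_0$, the symbol $\cdot$ may denote any operation obeying the reduction axioms, and the identities need hold only as far as the modalities can tell.

**Example 1.** Let $a$ be a single agent and $b$ a nowhere empty group. Commutativity yields $[a]\langle b]\varphi\to\langle b][a]\varphi$. In the antecedent, a different member of $b$ may be used at each world that $a$ considers possible. In the consequent, one member has to account for all these choices at once.

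**Theorem 3 (Non-axiomatizability).** *There is a computable map $\sigma\mapsto\varphi_\sigma$ from sentences of second-order arithmetic to $\Sigma_0$-formulas such that:*

1. *if $\sigma$ is true, then $\varphi_\sigma$ is satisfiable in $\mathsf{rF}(\mathsf{CI})$;*
2. *if $\varphi_\sigma$ is satisfiable in $\mathsf K_0$, then $\sigma$ is true.*

*Hence, for every class $\mathsf K$ with $\mathsf{rF}(\mathsf{CI})\subseteq\mathsf K\subseteq\mathsf K_0$, true second-order arithmetic many-one reduces to $Log(\mathsf K)$.*

*Proof sketch.* Two invertible groups act as translations of $\mathbb Z^2$. The "everyone" halves of the identities let us attach finitely many subsets of $\mathbb Z^2$ to each relevant world. One further group moves from such a world to the individual points of the grid, and others add one more subset.

The "someone" half of commutativity is then used twice. The first use, as in Example 1, shows that every subset of $\mathbb Z^2$ can be added. The second shows that a witness to non-emptiness can always be found in the standard grid. Modalities therefore simulate quantification over all subsets of $\mathbb Z^2$. The full proof is in Appendix A.3. ∎

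### 3.3 Consequences for completeness and representation

By Tarski's theorem, none of the logics $Log(\mathsf K)$ in Theorem 3 is definable in second-order arithmetic. In particular, none is recursively enumerable, although both one-modality fragments of $Log(\mathsf{rF}(\mathsf{CI}))$ are, by Theorem 2. The equational theory of the corresponding two-sorted algebras is also recursively enumerable, so the algebraic and relational semantics disagree. Validity even depends on the ambient set theory: if $\sigma$ says that every real is constructible, then $\neg\varphi_\sigma$ is valid exactly when a non-constructible real exists.

The method also applies to the signature $\{\cdot,1\}$. In [3], the algebraic counterparts of relational rum-frames are called *rum-frames*. They form an equationally defined class of two-sorted algebras that contains the complex algebras. Call a rum-frame *representable* if it has a homomorphism, injective on propositions, into the complex algebra of a relational rum-frame.

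**Theorem 4 (Failure of compactness and representation).**

1. *Some set of $\Sigma_0$-formulas is finitely satisfiable in $\mathsf{rF}(\mathsf{CI})$ but not satisfiable in $\mathsf K_0$.*
2. *Some ultrapower of the complex algebra of a relational rum-frame has no homomorphism into the complex algebra of any relational rum-frame. In particular, the representable rum-frames do not form an elementary class.*

The proof is in Appendix A.4.

## 4 Further work

Theorem 3 gives a lower bound, and we do not know the exact degree of $Log(\mathsf{rF}(\mathsf{CI}))$. The proof uses invertible elements of infinite order, so it says nothing about locally finite varieties. Commuting idempotent groups are a natural first case. The proof also uses non-reflexive agents, and it remains open whether a similar phenomenon occurs when all beliefs are true.

## References

[1] J. van Benthem (1975): A note on modal formulae and relational properties. *J. Symbolic Logic* 40.

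[2] M. Bílková, Z. Christoff & O. Roy (2021): Revisiting epistemic logic with names. *TARK 2021*, arXiv:2106.11493.

[3] M. Bílková & I. Sedlár (2023): Epistemic logics of structured intensional groups. *TARK 2023*, arXiv:2307.05056.

[4] P. Blackburn, M. de Rijke & Y. Venema (2001): *Modal Logic*. Cambridge University Press.

[5] H. Furusawa, Y. Kawahara, G. Struth & N. Tsumagari (2017): Kleisli, Parikh and Peleg compositions and liftings for multirelations. *J. Log. Algebr. Methods Program.* 90.

[6] M. Gerson (1975): The inadequacy of the neighbourhood semantics for modal logic. *J. Symbolic Logic* 40.

[7] R. Goldblatt (1992): Parallel action: concurrent dynamic logic with independent modalities. *Studia Logica* 51.

[8] A. Grove & J. Halpern (1993): Naming and identity in epistemic logics, Part I. *J. Logic Comput.* 3.

[9] H. H. Hansen (2003): *Monotonic Modal Logics*. Master's thesis, University of Amsterdam.

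[10] W. Holliday & T. Litak (2019): Complete additivity and modal incompleteness. *Rev. Symbolic Logic* 12, arXiv:1809.07542.

[11] M. Humml & L. Schröder (2023): Common knowledge of abstract groups. *AAAI 2023*, arXiv:2211.16284.

[12] B. Klin & J. Salamanca (2018): Iterated covariant powerset is not a monad. *MFPS 2018*.

[13] D. Peleg (1987): Concurrent dynamic logic. *J. ACM* 34.

[14] S. K. Thomason (1975): Reduction of second-order logic to modal logic. *Z. Math. Logik Grundlagen Math.* 21.

[15] Y. Venema (2003): Representation of game algebras. *Studia Logica* 75.

[16] X. Wang (1992): The McKinsey axiom is not compact. *J. Symbolic Logic* 57.

## A Appendix

### A.1 Proofs of Lemma 1 and Theorem 1 (Duplication and monoids)

*Proof of Lemma 1.* By definition, $(\nu;\mu)(w)=\emptyset$ iff $\nu(w)=\emptyset$, and $(\nu;\mu)^\circ=\nu^\circ;\mu$.

Let $\nu,\mu,\lambda$ be closed. Take a non-empty family of members of $(\nu;\mu)(w)$, given by sets $Y^i$ and $Z^i_v$. Its union is given by $Y=\bigcup_iY^i$ and $Z_v=\bigcup\{Z^i_v\mid v\in Y^i\}$. So $\nu;\mu$ is closed.

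The members of $(\nu;(\mu;\lambda))(w)$ are the sets $\bigcup_{v\in Y}\bigcup_{x\in Z_v}T_{v,x}$ with $Y\in\nu(w)$, $Z_v\in\mu^\circ(v)$ and $T_{v,x}\in\lambda^\circ(x)$. The members of $((\nu;\mu);\lambda)(w)$ are those for which $T_{v,x}$ is independent of $v$. As $\lambda$ is closed, we can always replace $T_{v,x}$ by $\bigcup\{T_{v',x}\mid v'\in Y,\ x\in Z_{v'}\}$. This proves associativity.

Let $I$ be infinite with $|I|\ge|W|$. Put $\widetilde W=W\times I$, let $\pi$ be the first projection, and fix an injection $\iota:\widetilde W\to I$. Define
$$\mathrm{Rel}(\nu)=\{r\subseteq\widetilde W\times\widetilde W\mid\pi[r(x)]\in\nu^\circ(\pi x)\text{ for all }x\}.$$
Let $\widetilde\nu(x)=\mathrm{Rel}(\nu)$ if $\nu(\pi x)\ne\emptyset$, and $\widetilde\nu(x)=\emptyset$ otherwise. Then
$$\{r(x)\mid r\in\widetilde\nu(x)\}=\{Y\subseteq\widetilde W\mid\pi[Y]\in\nu(\pi x)\}.$$
This gives injectivity and item 2. It also gives $\widetilde\nu^\dagger=\mathrm{Rel}(\nu)$, and hence item 3. For item 1 it now suffices to prove
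$$\{r\circ q\mid r\in\mathrm{Rel}(\nu),\ q\in\mathrm{Rel}(\mu)\}=\mathrm{Rel}(\nu;\mu).$$

For the inclusion from left to right, $\pi[(r\circ q)(x)]=\bigcup_{v\in\pi[r(x)]}Z_v$, where
$$Z_v=\bigcup\{\pi[q(y)]\mid y\in r(x),\ \pi y=v\}.$$
Each $Z_v$ lies in $\mu^\circ(v)$ because $\mu$ is closed.

Conversely, let $p\in\mathrm{Rel}(\nu;\mu)$. For each $x$ choose $Y_x\in\nu^\circ(\pi x)$ and $Z_{x,v}\in\mu^\circ(v)$ with $\pi[p(x)]=\bigcup_{v\in Y_x}Z_{x,v}$. Put
$$r(x)=Y_x\times\{\iota x\},\qquad q(v,\iota x)=p(x)\cap\pi^{-1}Z_{x,v}\quad(v\in Y_x).$$
These clauses do not conflict, since $\iota$ is injective. At the remaining points let $q$ agree with some member of $\mathrm{Rel}(\mu)$. Then $r\in\mathrm{Rel}(\nu)$, $q\in\mathrm{Rel}(\mu)$ and $r\circ q=p$. ∎

In every frame built from this lemma, $R$ is the set of all relations on $\widetilde W$.

*Proof of Theorem 1.* By Lemma 1, the group $1$ together with all $\widetilde\nu$, for $\nu$ closed and nowhere empty, forms a monoid under $\otimes$. Interpret each group variable by $\widetilde\nu$, where $\nu$ is the closed neighborhood function obtained from its old value. Pull the propositional valuation back along $\pi$.

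By Lemma 1(2), axioms (1) and (2), and induction on terms, $\pi^{-1}$ commutes with both operators of every term. The claim follows by induction on formulas. ∎

### A.2 Proof of Theorem 2 (Completeness for one modality)

Soundness follows from the validity of (1)–(4).

For completeness, let $F$ be the free algebra of $\mathsf V$ over the group variables. It suffices to satisfy each consistent set in a model given by closed neighborhood functions $\nu_\alpha$ such that $\alpha\mapsto\nu_\alpha$ is a semigroup homomorphism on $(F,\cdot)$.

To see that this suffices, add to such a model a disjoint copy of $F$ with an identity element adjoined, and put $\nu_\alpha(x)=\{\{x\cdot\alpha\}\}$ there. Truth at the old worlds is unchanged, and the homomorphism becomes injective. By Lemma 1, $\alpha\mapsto\widetilde\nu_\alpha$ is injective and takes $\cdot$ to $\otimes$. Transporting the other operations along this map gives a composition frame with $\mathbf G\cong F$. Lemma 1(2) transfers truth to that frame.

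*The logic $L^E(\mathsf V)$.* In the canonical Kripke model, (3) gives $R_\alpha=R_\beta$ whenever $\mathsf V\models\alpha\approx\beta$. The Sahlqvist axiom (1) gives $R_{\alpha\cdot\beta}=R_\alpha\circ R_\beta$. Take $\nu_\alpha(w)=\{R_\alpha(w)\}$.

*The logic $L^S(\mathsf V)$.* Let $W$ be the set of maximal consistent sets and put $\widehat\varphi=\{w\mid\varphi\in w\}$. Define
$$\nu_\alpha(w)=\{X\subseteq W\mid\langle\alpha]\varphi\in w\text{ for every }\varphi\text{ with }X\subseteq\widehat\varphi\}.$$
This family is upward closed, so $\nu_\alpha$ is closed. By (4), it depends only on the value of $\alpha$ in $F$. By the monotonicity rule, $\widehat\varphi\in\nu_\alpha(w)$ iff $\langle\alpha]\varphi\in w$. This gives the truth lemma for the canonical valuation. It also shows that $\nu_\alpha(w)=\emptyset$ iff $[\alpha\rangle\bot\in w$.

It remains to prove $\nu_{\alpha\cdot\beta}=\nu_\alpha;\nu_\beta$. Write $\varphi^\beta$ for $[\beta\rangle\bot\vee\langle\beta]\varphi$. For $X\subseteq W$ let
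$$K_X=\bigcap\{\widehat{\varphi^\beta}\mid X\subseteq\widehat\varphi\}=\{v\mid\nu_\beta(v)=\emptyset\text{ or }X\in\nu_\beta(v)\}.$$
The intersection is downward directed. By compactness, $K_X\subseteq\widehat\psi$ iff $\widehat{\varphi^\beta}\subseteq\widehat\psi$ for some $\varphi$ with $X\subseteq\widehat\varphi$. Hence $K_X\in\nu_\alpha(w)$ iff $\langle\alpha]\varphi^\beta\in w$ for all such $\varphi$. By (2), this holds iff $X\in\nu_{\alpha\cdot\beta}(w)$.

We finish by showing that $K_X\in\nu_\alpha(w)$ iff $X\in(\nu_\alpha;\nu_\beta)(w)$. If $X=\bigcup_{v\in Y}Z_v$ is in the composite, then $Y\subseteq K_X$, so $K_X\in\nu_\alpha(w)$.

Conversely, suppose $K_X\in\nu_\alpha(w)$. For $v\in K_X$, choose $Z_v=X$ if $\nu_\beta(v)\neq\emptyset$, and $Z_v=\emptyset$ otherwise. The union of these sets is $X$, provided the first case occurs. It does occur. A Boolean valuation making every formula $\langle\gamma]\varphi$ true satisfies all theorems of $L^S(\mathsf V)$, so it determines a world $o$ with $\nu_\beta(o)=2^W$. This world lies in $K_X$. ∎

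### A.3 Proof of Theorem 3 (Non-axiomatizability)

#### Step 1. Arithmetic on the grid

Let $s=(1,0)$, $t=(0,1)$, $\mathbf 0=(0,0)$ and $\Delta=\{s,-s,t,-t\}$. A *grid sentence* has the form
$$Q_1X_1\cdots Q_NX_N\,\psi,$$
where $N\geq1$ and the quantifiers range over subsets of $\mathbb Z^2$. The matrix $\psi$ is built using only $\wedge$ and $\vee$ from atoms of two kinds:

- $X_i\ne\emptyset$;
- $\theta=\mathbb Z^2$, where $\theta$ is a Boolean combination of translates $X_i-d$ with $d\in\mathbb Z^2$.

**Lemma 2.** *From a sentence of second-order arithmetic one can compute a grid sentence with the same truth value.*

*Proof.* Consider the first-order theory of the Boolean algebra $2^{\mathbb Z^2}$ with translations. Singletons are definable, so we can quantify over points and sets. Using closure under translations, we can express that two points lie in the same row, column or antidiagonal.

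Choose an origin $o$. The least set containing $o$ and closed under $+s$ is a copy of $\mathbb N$ with successor. The point $o+jt$ lies in the column of $o$ and on the antidiagonal of $o+js$. So $o+is+jt$ is definable from $o$, $o+is$ and $o+js$, and we can quantify over binary relations on $\mathbb N$.

Now $i+j=k$ iff $(j,k)$ lies in every relation that contains $(0,i)$ and is closed under $(x,y)\mapsto(x+1,y+1)$. Multiplication is defined in the same way from $(0,0)$ and $(x,y)\mapsto(x+1,y+i)$. This interprets second-order arithmetic.

Every atomic formula of the resulting sentence can be written as $\theta=\mathbb Z^2$. Push negations to the atoms, replace $\theta\ne\mathbb Z^2$ by $\exists Y\,(Y\ne\emptyset\wedge\overline{Y\cap\theta}=\mathbb Z^2)$, and pass to prenex form. ∎

Fix a grid sentence $\sigma=Q_1X_1\cdots Q_NX_N\,\psi$ and put $n=N+2$.

#### Step 2. The monoid and the formula

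Let
$$M=\big(\mathbb Z^2\times2^{\{0,\dots,n\}}\big)\cup\{u\},$$
where $(d,H)(d',H')=(d+d',H\cup H')$ and $u$ is a zero. With $(d,H)^{-1}=(-d,H)$, $u^{-1}=u$ and $\infty=u$, this is an algebra in $\mathsf{CI}$.

We write $d$ for $(d,\emptyset)$, and put $a=(\mathbf 0,\{0\})$ and $b_i=(\mathbf 0,\{i\})$ for $1\le i\le n$. The *generators* are $a$, the $b_i$ and the elements of $\Delta$. Every $m\ne u$ is a non-empty product of generators.

An *$M$-model* consists of a non-empty set $W$, a valuation, and neighborhood functions $\nu_m$ for $m\in M$ whose operators satisfy
$$[mm']X=[m][m']X,\qquad\langle mm']X=\langle m]\langle m']^\circ X\tag{6}$$
for all $X\subseteq W$. Here $\langle m']^\circ X=\langle m']X\cup(W\setminus\langle m']W)$. Until Step 5, modalities are indexed by elements of $M$.

We use the propositional variables $x_1,\dots,x_n,h_1,h_2$, together with the following ones, called *flags*:
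$$y_1,\dots,y_n,\quad P_0,\dots,P_n,\quad C_0,\dots,C_n,\quad\mathsf{edge},\quad g_\theta\ \text{ for each atom }\theta=\mathbb Z^2\text{ of }\psi.$$
We read each $\theta$ as a formula by replacing $X_i-d$ with $[d]x_i$. Put
$$\mathsf{here}=h_1\wedge h_2\wedge\neg[-s]h_1\wedge\neg[-t]h_2.$$

Informally, a $P_k$-world describes $k$ subsets of the grid through $x_1,\dots,x_k$. A $C_k$-world describes one point of the grid, marked by $\mathsf{here}$, together with $k$ bits $y_1,\dots,y_k$.

Let $\chi$ be the conjunction of the formulas below. A formula containing $\pm$ stands for two formulas, one with both signs positive and one with both negative.

*General conditions.*

- (χ1) $\langle m]\top\wedge\neg\langle m]\bot$, for each generator $m$.
- (χ2) $\pm p\to[\mathbf 0]{\pm p}$, for each variable $p$ listed above.
- (χ3) $f\leftrightarrow[s]f$ and $f\leftrightarrow[t]f$, for each flag $f$.
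- (χ4) $h_1\to[s]h_1$, $\ h_1\leftrightarrow[t]h_1$, $\ h_2\to[t]h_2$, $\ h_2\leftrightarrow[s]h_2$.
- (χ5) $g_\theta\to\theta$, for each flag $g_\theta$.

*Reading a point*, for $0\le k\le n$ and $1\le i\le k$.

- (χ6) $P_k\to[a]C_k\wedge[a\rangle\mathsf{here}$.
- (χ7) $P_k\wedge\pm x_i\to[a](\mathsf{here}\to\pm y_i)$.

*Adding a set*, for $0\le k<n$ and $1\le i\le k$.

- (χ8) $P_k\to[b_{k+1}]P_{k+1}$ and $P_k\wedge\pm x_i\to[b_{k+1}]{\pm x_i}$.
- (χ9) $C_k\wedge\pm\mathsf{here}\to[b_{k+1}]{\pm\mathsf{here}}$ and $C_k\wedge\pm y_i\to[b_{k+1}]{\pm y_i}$.
- (χ10) $C_k\to\langle b_{k+1}]y_{k+1}\wedge\langle b_{k+1}]\neg y_{k+1}$, only for $k\le N$.

*Marking an edge.*

- (χ11) $P_{N+1}\wedge\langle a\rangle y_{N+1}\wedge\langle a\rangle\neg y_{N+1}\to[b_n\rangle\mathsf{edge}$.
- (χ12) $\mathsf{edge}\to[a\rangle(y_n\wedge\neg y_{N+1})\wedge[a\rangle(y_n\wedge y_{N+1})$.
- (χ13) $\mathsf{edge}\wedge x_n\wedge\neg x_{N+1}\to\bigvee_{d\in\Delta}([d]x_n\wedge[d]x_{N+1})$.
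- (χ14) $\mathsf{edge}\wedge x_n\wedge x_{N+1}\to[a](y_n\wedge y_{N+1}\to\mathsf{here})$.

Obtain $\psi^\sharp$ from $\psi$ by replacing $\theta=\mathbb Z^2$ with $g_\theta$, and $X_i\ne\emptyset$ with $[b_{N+1}][a\rangle y_i$. Let $O_i$ be $[b_i]$ if $Q_i=\forall$, and $\langle b_i\rangle$ if $Q_i=\exists$. Define
$$\Phi=[u]\chi\wedge\langle u\rangle(P_0\wedge O_1\cdots O_N\psi^\sharp).$$

#### Step 3. If $\Phi$ holds somewhere in an $M$-model, then $\sigma$ is true

Fix an $M$-model and a world $w_0\models[u]\chi$. Put $R_m(w)=\bigcup\nu_m(w)$. Then $[m]$ is the box of $R_m$, so (6) gives $R_{mm'}=R_m\circ R_{m'}$.

Let $U=R_u(w_0)$. The formula $\chi$ holds throughout $U$. Since $um=u$,
$$R_m[U]=U\qquad\text{for every }m\in M.\tag{7}$$
Thus $U$ is closed under successors, and each world of $U$ has an $R_m$-predecessor in $U$. All worlds considered in the rest of this step lie in $U$.

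For $D\subseteq U$ and $m\ne u$, put $S_mD=U\cap\langle m]D$. By (6), $\langle mm']W=\langle m]W$. So (χ1) implies that $\nu_m$ is nowhere empty on $U$ for all $m\neq u$. Then (6) and (7) give
$$S_{mm'}=S_mS_{m'}\qquad(m,m'\ne u).\tag{8}$$
By (χ1) and (8), $S_m\emptyset=\emptyset$. Hence, for $m\ne u$,
$$R_m(w)\subseteq D\ \Longrightarrow\ w\in S_mD\ \Longrightarrow\ R_m(w)\cap D\ne\emptyset.\tag{9}$$
Directly from the semantics we also have
$$w\in S_mD\text{ and }w\models[m\rangle\varphi\ \Longrightarrow\ \text{some }v\in R_m(w)\cap D\text{ satisfies }\varphi.\tag{10}$$

Call a formula *local* if it is a Boolean combination of formulas $p$ and $[d]p$, where $p$ is a listed variable and $d\in\mathbb Z^2$. For a local formula $\eta$, define its *track* $\eta^w\subseteq\mathbb Z^2$ at $w$ by
$$p^w=\{d\mid w\models[d]p\},\qquad([d]p)^w=p^w-d,$$
and by the Boolean operations on sets.

**Lemma 3 (Tracks).** *Let $\eta$ and $\eta'$ be local.*

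1. *$w\models\eta$ iff $\mathbf 0\in\eta^w$. If $v\in R_d(w)$, then $\eta^v=\eta^w-d$.*
2. *If $\eta$ holds throughout $U$, then $\eta^w=\mathbb Z^2$.*
3. *If $\eta\to[m]\eta'$ holds throughout $U$ and $v\in R_m(w)$, then $\eta^w\subseteq(\eta')^v$.*

*Proof.* Given $w$ and $d$, use (7) to choose $w^-\in U$ with $w\in R_{-d}(w^-)$. Then $R_d(w)\subseteq R_{\mathbf 0}(w^-)$. By (χ2), each listed variable is therefore constant on $R_d(w)$. This set is non-empty by (9).

If $v\in R_d(w)$, then $\emptyset\ne R_{d'}(v)\subseteq R_{d+d'}(w)$ for every $d'$. So $p^v=p^w-d$. By (χ2), $w\models p$ iff $\mathbf 0\in p^w$. Item 1 follows. For item 2, apply item 1 to any $v\in R_d(w)$.

For item 3, let $d\in\eta^w$ and choose $v'\in R_d(v)$. Since $md=dm$, there is $w'\in R_d(w)$ with $v'\in R_m(w')$. Then $w'\models\eta$, so $v'\models\eta'$, so $d\in(\eta')^v$. ∎

By (χ3), the track of a flag is $\mathbb Z^2$ at worlds where the flag is true, and $\emptyset$ elsewhere.

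By (χ4), $h_1^v=J_1\times\mathbb Z$ and $h_2^v=\mathbb Z\times J_2$ for upward closed sets $J_1,J_2\subseteq\mathbb Z$. So $\mathsf{here}^v$ has at most one element. Let the *location* $\ell(v)$ be that element, or a new symbol $\star$ if there is none.

Applying Lemma 3(3) to (χ7), (χ8) and (χ9) gives the following facts, for $1\le i\le k$.

- **(T1)** If $w\models P_k$, $v\in R_a(w)$ and $\ell(v)\ne\star$, then $v\models y_i$ iff $\ell(v)\in x_i^w$.
- **(T2)** If $k<n$, $w\models P_k$ and $w'\in R_{b_{k+1}}(w)$, then $w'\models P_{k+1}$ and $x_i^{w'}=x_i^w$.
- **(T3)** If $k<n$, $v\models C_k$ and $v'\in R_{b_{k+1}}(v)$, then $\ell(v')=\ell(v)$, and $v,v'$ agree on $y_i$.

The next lemma recovers enough of a universal quantifier from the monotone operator $S_a$.

**Lemma 4 (Every location is seen).** *If $w\models P_k$ and $w\in S_aD$, then for every $d\in\mathbb Z^2$ some $v\in R_a(w)\cap D$ has $\ell(v)=d$.*

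*Proof.* By (8), $S_a=S_dS_aS_{-d}$. So (9) gives $w'\in R_d(w)\cap S_aS_{-d}D$. Since $P_k$ is a flag, $w'\models P_k$. By (χ6) and (10), some $v'\in R_a(w')\cap S_{-d}D$ satisfies $\mathsf{here}$. By (9), there is $v\in R_{-d}(v')\cap D$.

Then $v\in(R_d\circ R_a\circ R_{-d})(w)=R_a(w)$, and $\mathsf{here}^v=\mathsf{here}^{v'}+d=\{d\}$. ∎

**Lemma 5 (Every set can be added).** *Let $k\le N$, $w\models P_k$ and $A\subseteq\mathbb Z^2\cup\{\star\}$. Put*
$$D=\{v\in U\mid v\models y_{k+1}\iff\ell(v)\in A\}.$$
*Then there is $w'\in R_{b_{k+1}}(w)\cap S_aD$ with $x_{k+1}^{w'}=A\setminus\{\star\}$.*

*Proof.* Write $b=b_{k+1}$ and let $v\in R_a(w)$. By (χ6), $v\models C_k$. By (χ10), $y_{k+1}$ is true throughout one member of $\nu_b(v)$ and false throughout another. By (T3), every world in either member has location $\ell(v)$. So one of these two members is contained in $D$, that is, $v\in S_bD$.

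By (9), (8) and commutativity,
$$w\in S_aS_bD=S_bS_aD.$$
By (9), there is $w'\in R_b(w)\cap S_aD$, and it satisfies $P_{k+1}$.

For $d\in\mathbb Z^2$, Lemma 4 gives $v\in R_a(w')\cap D$ with $\ell(v)=d$. By (T1), $d\in x_{k+1}^{w'}$ iff $v\models y_{k+1}$. Since $v\in D$, this holds iff $d\in A$. ∎

**Lemma 6 (Witnesses are standard).** *If $i\le N$ and $w\models P_N\wedge[b_{N+1}][a\rangle y_i$, then $x_i^w\ne\emptyset$.*

*Proof.* Apply Lemma 5 with $k=N$ and $A=\{\star\}$. We obtain $w'\in R_{b_{N+1}}(w)\cap S_aD$, where
$$D=\{v\in U\mid v\models y_{N+1}\iff\ell(v)=\star\}.$$
As $w'\models[a\rangle y_i$, (10) gives $v\in R_a(w')\cap D$ with $v\models y_i$. If $\ell(v)\ne\star$, then $\ell(v)\in x_i^{w'}=x_i^w$ by (T1) and (T2), and we are done. We show that $\ell(v)=\star$ is impossible.

Suppose $\ell(v)=\star$, so that $v\models y_{N+1}$. By Lemma 4, $R_a(w')\cap D$ also contains a world with location $\mathbf 0$, and that world satisfies $\neg y_{N+1}$. So (χ11) gives $w'\models[b_n\rangle\mathsf{edge}$.

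Every world of $R_a(w')\cap D$ satisfies $C_{N+1}$. By (T3), all its $b_n$-successors lie in $D$, so by (9) it belongs to $S_{b_n}D$. Some member of $\nu_a(w')$ is contained in $R_a(w')\cap D$. Hence
$$w'\in S_aS_{b_n}D=S_{b_n}S_aD.$$
By (10) and (T2), there is $w''\in S_aD$ satisfying $\mathsf{edge}\wedge P_n$.

By (χ12) and (10), there are $v_0,v_1\in R_a(w'')\cap D$ with
$$v_0\models y_n\wedge\neg y_{N+1},\qquad v_1\models y_n\wedge y_{N+1}.$$
Membership in $D$ gives $\ell(v_0)\ne\star$ and $\ell(v_1)=\star$.

By (T1), $\ell(v_0)\in x_n^{w''}\setminus x_{N+1}^{w''}$. By (χ13) and Lemma 3(2), some neighbour $d$ of $\ell(v_0)$ lies in $x_n^{w''}\cap x_{N+1}^{w''}$. By (χ14) and Lemma 3(3), $d\in\mathsf{here}^{v_1}$. This contradicts $\ell(v_1)=\star$. ∎

We now prove the following claim by downward induction on $k\le N$:

> If $w\models P_k\wedge O_{k+1}\cdots O_N\psi^\sharp$, then $Q_{k+1}X_{k+1}\cdots Q_NX_N\,\psi$ is true of $x_1^w,\dots,x_k^w$.

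Let $k=N$. If $w\models g_\theta$, then $\theta^w=\mathbb Z^2$ by (χ5) and Lemma 3(2). Atoms $X_i\neq\emptyset$ are covered by Lemma 6. Since $\psi$ uses only $\wedge$ and $\vee$, the claim follows.

Let $k<N$. If $Q_{k+1}=\exists$, a witnessing $b_{k+1}$-successor supplies the required set, by (T2) and the induction hypothesis. If $Q_{k+1}=\forall$, Lemma 5 shows that every subset of $\mathbb Z^2$ equals $x_{k+1}^{w'}$ for some $b_{k+1}$-successor $w'$. Apply (T2) and the induction hypothesis to $w'$.

If $w_0\models\Phi$, the case $k=0$ shows that $\sigma$ is true.

#### Step 4. If $\sigma$ is true, then $\Phi$ holds in a standard $M$-model

For $k\ge0$, a *picture* of length $k$ is a tuple $\bar A=(A_1,\dots,A_k)$ of subsets of $\mathbb Z^2$. A *cell* of length $k$ is a tuple $(z,\epsilon_1,\dots,\epsilon_k)$ with $z\in\mathbb Z^2$ and $\epsilon_i\in\{0,1\}$. An *extension* of a picture appends one set, and an extension of a cell appends one bit. Identifying sets with characteristic functions, put
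$$\Gamma(\bar A)=\{(z,A_1(z),\dots,A_k(z))\mid z\in\mathbb Z^2\}.$$

Let $B$ be the set of all pictures and cells. For $c\in B$, obtain $c-d$ by translating every $A_i$, or the point $z$, by $-d$. Define closed neighborhood functions on $B$ as follows.

- $\zeta_d(c)=\{\{c-d\}\}$.
- $\rho(\bar A)=\{\Gamma(\bar A)\}$ for pictures, and $\rho(c)=\{\{c\}\}$ for cells.
- If $c$ has length other than $N+1$, then $\xi(c)$ consists of all non-empty sets of extensions of $c$. If $c$ has length $N+1$, the only member of $\xi(c)$ is the set of all its extensions.

The function $\zeta_{\mathbf 0}$ is a unit for these functions, and we have $\zeta_d;\zeta_{d'}=\zeta_{d+d'}$ and $\rho;\rho=\rho$. Each $\zeta_d$ commutes with $\rho$ and $\xi$, because their definitions are invariant under translation.

We also have $\rho;\xi=\xi;\rho$. At a cell both sides agree with $\xi$. At a picture $\bar A$ of length $N+1$, both sides have one member, the set of all extensions of cells in $\Gamma(\bar A)$. At any other picture $\bar A$, the left side consists of the sets obtained by choosing one or both extensions of each cell in $\Gamma(\bar A)$. The right side consists of the non-empty unions of sets $\Gamma(\bar A,A')$. These two families are equal.

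Let $W=(B\times2^{\{1,\dots,n\}})\cup\{o\}$, where $o$ is a new world. The second coordinate records which $b_i$ have already been applied, which makes each $b_i$ idempotent. Let $J=\{Y\subseteq W\mid o\in Y\}$.

For $m=(d,H)$, put $H^+=H\setminus\{0\}$ and
$$\nu_m(c,T)=\Big\{Y\times\{T\cup H^+\}\ \Big|\ Y\in\big(\zeta_d;\rho^{|H\cap\{0\}|};\xi^{|H^+\setminus T|}\big)(c)\Big\}.$$
Put $\nu_m(o)=\{\{o\}\}$ if $H=\emptyset$, and $\nu_m(o)=J$ otherwise. Finally, put $\nu_u(w)=J$ for all $w$. Every $\nu_m(w)$ is a non-empty family of non-empty sets, closed under non-empty unions.

We check that $\nu_m;\nu_{m'}=\nu_{mm'}$.

- If $m'=u$, both sides are constantly $J$.
- Let $m'\neq u$, and consider a world where $\nu_m$ has value $J$. Then $\nu_{mm'}$ has value $J$ there too. Every member of the composite contains $o$. Conversely, every set containing $o$ occurs. If $m'\in\mathbb Z^2$, this is because $m'$ acts as a permutation fixing $o$. Otherwise, choose the neighborhood $\{o\}$ and use $\nu_{m'}(o)=J$.
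- If $m\in\mathbb Z^2$, both sides have value $\nu_{m'}(o)$ at $o$.
- In the remaining case $m=(d,H)$, $m'=(d',H')$, and the world is $(c,T)$. Use associativity, the relations between $\zeta_d,\rho,\xi$ above, and
$$|H^+\setminus T|+|H'^+\setminus(T\cup H^+)|=|(H\cup H')^+\setminus T|.$$

The operators of a composite $\nu;\mu$ satisfy (6) by Definition 3. So any valuation makes this structure an $M$-model.

The map $m\mapsto\nu_m$ is injective. Indeed, evaluate it at $(\bar A,\emptyset)$, where $\bar A=(\{\mathbf 0\})$. The world $o$ is reached iff $m=u$. For $m=(d,H)$, the second coordinate of the worlds reached gives $H^+$. Whether they are cells tells whether $0\in H$. Their first sets or first bits determine $d$.

We now define the valuation. All variables are false at $o$. At $(c,T)$, with $c$ of length $k$:

- $x_i$ holds iff $c$ is a picture, $i\le k$ and $\mathbf 0\in A_i$;
- $y_i$ holds iff $c$ is a cell, $i\le k$ and $\epsilon_i=1$;
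- $h_j$ holds iff $c$ is a cell whose point $z=(z_1,z_2)$ has $z_j\le0$;
- $P_j$ holds iff $c$ is a picture, $j=k$ and $T=\{1,\dots,k\}$, and $C_j$ is defined in the same way for cells;
- $g_\theta$ holds iff $P_N$ holds and $\theta(A_1,\dots,A_N)=\mathbb Z^2$;
- $\mathsf{edge}$ holds iff $P_n$ holds and $A_n=\{z,z'\}$ for some $z\notin A_{N+1}$ and $z'\in A_{N+1}$ with $z'-z\in\Delta$.

At a picture of length at least $i$, the formula $[d]x_i$ says that $d\in A_i$. The formula $\mathsf{here}$ holds exactly at cells with $z=\mathbf 0$. All flags are invariant under translation. Conditions (χ1)–(χ10) can now be read off from the definitions.

For (χ11), the antecedent says that $A_{N+1}$ is neither empty nor all of $\mathbb Z^2$. The grid is connected, so there are neighbours $z\notin A_{N+1}$ and $z'\in A_{N+1}$. The extension by $\{z,z'\}$ satisfies $\mathsf{edge}$ and lies in the unique $b_n$-neighborhood.

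Condition (χ12) is witnessed by the cells at $z$ and $z'$. The antecedent of (χ13) forces $z=\mathbf 0$, so $z'\in\Delta$. The antecedent of (χ14) forces $z'=\mathbf 0$, and the cell at $z'$ is the only $a$-successor satisfying $y_n\wedge y_{N+1}$.

Thus $\chi$ holds everywhere, whether or not $\sigma$ is true.

At a $P_N$-world $(\bar A,T)$, the formula $[b_{N+1}][a\rangle y_i$ holds iff $A_i\ne\emptyset$. So $\psi^\sharp$ holds there iff $\psi$ is true of $\bar A$. For $k<N$, the $b_{k+1}$-successors of a $P_k$-world are exactly the $P_{k+1}$-worlds whose pictures extend it. Finally, $R_u=W\times W$. So if $\sigma$ is true, $\Phi$ holds everywhere.

#### Step 5. From $M$ to terms

Take distinct group variables $\mathtt s,\mathtt t,\mathtt c_0,\dots,\mathtt c_n$, and let $\varepsilon=\mathtt s\,\mathtt s^{-1}\mathtt t\,\mathtt t^{-1}$. Define terms
$$\tau_u=\infty,\qquad\tau_{((i,j),H)}=\varepsilon\,\mathtt s^i\,\mathtt t^j\prod_{l\in H}\mathtt c_l\mathtt c_l^{-1}.$$
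Negative powers are powers of $\mathtt s^{-1}$ or $\mathtt t^{-1}$, empty factors are omitted, and products are bracketed to the left.

Let $\varphi_\sigma$ be $\Phi$ with each index $m$ replaced by $\tau_m$. For a sentence of second-order arithmetic, apply Lemma 2 first. The resulting map is computable.

*Item 1.* Apply Lemma 1 to the standard model. The groups $\widetilde\nu_m$ form a copy of $M$ under $\otimes$. Transporting ${}^{-1}$ and $\infty$ to this copy gives a frame in $\mathsf{rF}(\mathsf{CI})$. Evaluate $\mathtt s$, $\mathtt t$ and $\mathtt c_l$ as the copies of $s$, $t$ and $(\mathbf 0,\{l\})$, and pull back the valuation. Then $\tau_m$ denotes $\widetilde\nu_m$. If $\sigma$ is true, $\varphi_\sigma$ holds by Step 4 and Lemma 1(2).

*Item 2.* Suppose $\varphi_\sigma$ is satisfied in a model on a frame from $\mathsf K_0$. For groups $f,g$, write $f\equiv g$ if $[f]=[g]$ and $\langle f]=\langle g]$. Validity of (1) and (2) gives
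$$[f\cdot g]=[f][g],\qquad\langle f\cdot g]=\langle f]\langle g]^\circ.$$
In particular $\langle f\cdot g]W=\langle f]W$, so $\langle f\cdot g]^\circ=\langle f]^\circ\langle g]^\circ$. Hence $\equiv$ is a congruence for $\cdot$, and $\cdot$ is associative modulo $\equiv$.

By (3) and (4) for the identities (5), the quotient semigroup is commutative and has $\infty$ as a zero. Each $f\cdot f^{-1}$ is idempotent in it. So the value of $\varepsilon$ is an idempotent that absorbs the values of $\mathtt s\,\mathtt s^{-1}$ and $\mathtt t\,\mathtt t^{-1}$. It follows that $\tau_m\cdot\tau_{m'}$ and $\tau_{mm'}$ have $\equiv$-equivalent values for all $m,m'\in M$.

The neighborhood functions of the groups denoted by the $\tau_m$ therefore form an $M$-model, and $\Phi$ is satisfied in it. By Step 3, $\sigma$ is true.

Finally, for every class $\mathsf K$ as in the theorem, $\sigma$ is true iff $\neg\varphi_{\neg\sigma}\in Log(\mathsf K)$. ∎

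### A.4 Proof of Theorem 4 (Failure of compactness and representation)

Take $M$, $\chi$ and the standard model for the grid sentence $\exists X_1(X_1\ne\emptyset)$. For a fresh variable $q$, let
$$\Theta=\big\{[u]\chi,\ \langle u\rangle(q\wedge P_1\wedge[b_2][a\rangle y_1)\big\}\cup\big\{[u](q\to\neg[d]x_1)\mid d\in\mathbb Z^2\big\}.$$

No world of an $M$-model satisfies $\Theta$. Otherwise some $w\in U$ would satisfy $P_1\wedge[b_2][a\rangle y_1$ while $x_1^w=\emptyset$, contrary to Lemma 6.

For $j\in\mathbb N$, let $V_j$ extend the standard valuation by making $q$ true exactly at the $P_1$-world with picture $(\{(j,0)\})$. Each formula of $\Theta$ holds everywhere under $V_j$ for all but at most one $j$.

*Item 1.* Replace each index $m$ in $\Theta$ by $\tau_m$. By the two arguments of Step 5, the resulting set is finitely satisfiable in $\mathsf{rF}(\mathsf{CI})$ and not satisfiable in $\mathsf K_0$.

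*Item 2.* By Lemma 1, the groups $\widetilde\nu_m$ together with $1$ form the group algebra of a relational rum-frame. Let $\mathfrak A$ be its complex algebra, and let $\mathfrak A^*$ be an ultrapower of $\mathfrak A$ by a non-principal ultrafilter on $\mathbb N$.

In $\mathfrak A^*$, interpret each index $m$ by the constant sequence $\widetilde\nu_m$, and each variable $p$ by the sequence $(\pi^{-1}V_j(p))_j$. By Łoś's theorem, every formula of $\Theta$ has value $\top$.

Suppose $h$ is a homomorphism from $\mathfrak A^*$ to the complex algebra of a relational rum-frame. Then $h(mm')=h(m)\otimes h(m')$. By (1) and (2), the groups $h(m)$ and the images of the propositional variables determine an $M$-model. Every formula of $\Theta$ holds at all its worlds, which is impossible.

Since $\mathfrak A$ is representable and $\mathfrak A^*$ is elementarily equivalent to it, the class of representable rum-frames is not elementary. ∎
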